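# Random Majority Opinion Diffusion from a Single Blue Node: A Short Proof of Exponential Stabilization Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the $n$ nodes of a connected graph be colored blue or white. In the Random Majority Model (RMM), all nodes repeatedly and simultaneously adopt the majority color of their neighbors, with fair coins deciding ties. Zehmakan proved that the expected time to stabilize can be exponential in $n$.

We give a shorter proof. We start from one blue node, placed so that every two rounds the process either restarts or dies out. For every $n\ge 8$ this gives an expected time of exactly $2^{\lfloor (n+1)/3\rfloor}$, above the original bound of $2^{\lfloor n/3\rfloor-1}$. For $n\ge16$, the same argument gives more than $2^{(n-\sqrt n)/2}$ on another graph, and more than $2^{n/5}$ on a tree.

We also give short proofs of two known results on cycles: the quadratic worst-case stabilization time of RMM, and the final density reached from an independent random coloring when tied nodes keep their color. Finally, we show that the largest possible absorbing component of RMM on a connected graph has $2^{n-\Theta(\sqrt n)}$ colorings. This confirms that it can be exponentially large, but refutes the earlier claim of $\Omega(2^n)$.

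## 1 Introduction

People tend to adopt the view that prevails among their contacts. A basic model of this tendency places the individuals on the nodes of a graph, represents two competing opinions by two colors, and lets everyone follow the local majority. The model must also say what an individual does when the contacts are evenly split, and this choice has a large effect. If tied nodes keep their color, the process settles in polynomial time. If they toss coins, it may need exponential time, as Zehmakan [8] showed.

We look for short explanations of this and related phenomena, guided by three questions.

1. Why can random tie-breaking delay stabilization for so long?
2. How many colorings can the process keep visiting after it has stabilized?
3. On a cycle, how many nodes end up blue if the initial colors are random?

**Roadmap.** The remainder of this section gives the definitions, our results, and the earlier work. Section 2 treats questions (1) and (2), and Section 3 treats question (3). The proof of the main theorem, in Section 2.1, uses only the definitions.

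### 1.1 Preliminaries

**Graph Definitions.** As in [8], a graph $G=(V,E)$ is simple, undirected and connected, with $n$ nodes and $m$ edges. A node $v$ has neighborhood $N(v)$ and degree $d(v)$. A *leaf* is a node of degree one, and $C_n$ is the cycle on $n$ nodes.

**Models.** A *coloring* makes each node blue or white. A node is *tied* if exactly half of its neighbors are blue. In each round, every node that is not tied takes the majority color of its neighbors, all at the same time. A tied node keeps its color in the *Majority Model* (MM). It takes the outcome of an independent fair coin in the *Random Majority Model* (RMM).

We write $b_t$ for the number of blue nodes after $t$ rounds. A coloring is *stable* if one round is certain to leave it unchanged. It is *alternating* if adjacent nodes always differ, and in the *white coloring* every node is white. In a *$p$-random coloring*, the nodes are blue independently with probability $p$.

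**Stabilization Time and Periodicity.** RMM is a Markov chain on colorings. An *absorbing component* is a set of mutually reachable colorings that the chain cannot leave. For example, the white coloring is one by itself. The *stabilization time* is the expected number of rounds until the chain enters an absorbing component, and the *periodicity* is the size of that component.

### 1.2 Our Contribution

**Contribution 1: Stabilization Time in General Graphs.** We reprove the main theorem of [8], that the stabilization time of RMM can be exponential. The original proof has three parts:

- a set of nodes is shown to stay white forever;
- a family of exponentially many colorings is shown to be hard to leave;
- a separate reachability argument shows that this family is transient.

Our proof replaces all three by the computation of two rounds from one coloring. It gives the exact stabilization time, and it carries over to trees and to graphs with a better exponent.

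**Contribution 2: Cycles.** We derive the $O(n^2)$ bound for RMM on $C_n$ and its tightness from a single variance identity. This removes the auxiliary lazy process and the recurrence used in [8]. For MM on $C_n$ with a $p$-random coloring, one geometric series and Chebyshev's inequality replace a three-case computation and an extension of McDiarmid's inequality.

**Contribution 3: Periodicity.** Theorem 2.6 of [8] asserts that the periodicity of RMM can be $\Omega(2^n)$. We do not reprove that bound, because it is false for connected graphs. We prove that the maximum is $2^{n-\Theta(\sqrt n)}$.

### 1.3 Related Work

**Stabilization Time and Periodicity.** MM ends in a cycle of at most two colorings [2], and it gets there in $O(m)$ rounds [5]. Lemma 2.3 below is the classical energy argument behind such results.

The closest work to ours is [8], which contains the only earlier proof of the exponential bound that we know. The graph in our main proof is Zehmakan's, up to the sizes of its parts. What is new is the initial coloring and the resulting restart argument. A journal version appeared as [9]. Our comparisons and theorem numbers refer to the arXiv text of [8], and we have not checked them against [9].

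Separating even and odd rounds is a familiar device for synchronous dynamics; see [8, Appendix A.9] and the work on the square lattice in [1, 7]. Nodes that keep changing color at no cost in energy are known as blinkers in the zero-temperature Ising model [6]. Our upper bound on the periodicity also uses the standard submodularity inequality for cuts.

**Cycles and Random Initial Coloring.** On a cycle, RMM is the synchronous voter model. That $b_t$ is then a martingale is known [3, 8], and we apply to it the usual second-moment argument for the gambler's ruin. The final density of MM on a cycle is computed in [8], which credits a similar result to Mossel, Neeman and Tamuz [4]. The description of MM in Section 3 is a node-by-node form of [8, Lemma 2.2].

## 2 Stabilization Time and Periodicity

### 2.1 Stabilization Time in General Graphs

The following is [8, Theorem 2.1], with an exact value in place of a lower bound.

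**Theorem 2.1.** *For every $n\ge 8$, there are an $n$-node graph and a coloring for which the stabilization time of RMM is exactly $2^{\lfloor (n+1)/3\rfloor}$.*

*Proof.* Let $k=\lfloor (n-2)/3\rfloor\ge2$. Join two nodes $u$ and $v$ to each of $k$ *middle* nodes. Attach $k-1$ leaves to $u$, and attach the remaining $n-2k-1\ge k+1$ nodes as leaves to $v$. Initially, only $u$ is blue.

```
k−1 leaves ─── u ─── k middle nodes ─── v ─── at least k+1 leaves
```

*Round 1.* Only neighbors of $u$ can become blue. Its leaves do, and each middle node is tied and tosses a coin.

*Round 2.* Only $u$ and $v$ can have a blue neighbor. Node $v$ has at most $k$ blue neighbors out of at least $2k+1$, so it stays white. Node $u$ has $k-1$ blue leaves among its $2k-1$ neighbors, so it becomes blue exactly when at least one coin showed blue.

Thus, every two rounds, the process reaches the white coloring with probability $2^{-k}$ and otherwise returns to its initial coloring. It therefore ends in the white coloring almost surely, after $2\cdot 2^k=2^{\lfloor (n+1)/3\rfloor}$ rounds in expectation. No other absorbing component is entered on the way, since it could not be left. ∎

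As in [8], the coins need not be fair. If a tie gives blue with probability $q\in(0,1)$, the same proof gives $2(1-q)^{-k}$.

The proof needs only two properties of the graph, for some $k\ge2$:

- $N(u)$ consists of $k-1$ leaves and $k$ middle nodes of degree two.
- Every node other than $u$ has fewer than half of its neighbors in $N(u)$.

The first determines Round 1 and the color of $u$ in Round 2. The second makes all other nodes white in Round 2. So every graph with these properties has stabilization time $2^{k+1}$ when only $u$ is blue.

**Corollary 2.2.** *For every $n\ge16$, the stabilization time of RMM from a single blue node can exceed $2^{n/5}$ on an $n$-node tree, and can exceed $2^{(n-\sqrt n)/2}$ on an $n$-node graph.*

*Proof.* The node $u$ and its neighbors account for $2k$ nodes. We choose the second neighbors of the middle nodes so that the second property holds.

For the tree, let $k=\lfloor n/5\rfloor$. Give each middle node its own second neighbor, and attach at least two leaves to each of these, using $n$ nodes in total.

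For the other graph, let $k=\lfloor (n-\sqrt n)/2\rfloor$, and form a clique on the remaining $s=n-2k\ge\sqrt n$ nodes. Since $s(s-2)\ge n-2\sqrt n\ge k$, we can join each middle node to one clique node so that no clique node is used more than $s-2$ times. Each clique node also has $s-1$ neighbors inside the clique. ∎

### 2.2 Stabilization Time in Cycles

We first record the energy argument, which is used again for the periodicity. Identify colorings with vectors in $\{-1,1\}^V$, where $1$ is blue, and let $A$ be the adjacency matrix. Write $x\to y$ if RMM can move from $x$ to $y$ in one round, and put
$$\varphi(x)=\sum_{v}|(Ax)_v|=\max_{y\in\{-1,1\}^V} y^{\mathsf T}Ax .$$

**Lemma 2.3.** *If $x\to y$, then $\varphi(y)\ge\varphi(x)$. If moreover $x$ lies in an absorbing component, then $\varphi(y)=\varphi(x)$ and $y\to x$.*

*Proof.* We have $x\to y$ exactly when $y_v(Ax)_v\ge0$ for all $v$, that is, when $y^{\mathsf T}Ax=\varphi(x)$. As $A$ is symmetric, this gives $\varphi(y)\ge x^{\mathsf T}Ay=\varphi(x)$. In an absorbing component, $x$ is reachable from $y$, so equality holds. Then $x^{\mathsf T}Ay=\varphi(y)$, which means $y\to x$. ∎

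The next theorem gives [8, Theorem 2.5] together with its tightness.

**Theorem 2.4.** *On $C_n$ with $n\ge4$, the stabilization time of RMM from any coloring is at most $2b_0(n-b_0)\le n^2/2$. For some coloring it is at least $\lfloor n/4\rfloor^2$.*

*Proof.* Let $z_t$ be the number of tied nodes after $t$ rounds. Given the current coloring, the nodes become blue independently, each with probability half its number of blue neighbors. Hence $b_{t+1}$ has conditional mean $b_t$ and conditional variance $z_t/4$. It follows that $\mathbb E[b_t]=b_0$ and
$$\mathbb E\big[(b_t-b_0)^2\big]=\frac14\sum_{s<t}\mathbb E[z_s]. \tag{1}$$

Node $i$ is tied when $x_{i-1}x_{i+1}=-1$. The product of these quantities around the cycle is $1$, so $z_t$ is even. Also, $z_t=0$ exactly for the monochromatic and alternating colorings, all of which lie in absorbing components. Let $T$ be the first $t$ with $z_t=0$.

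Since $b_t^2\le nb_t$, the left side of (1) is at most $b_0(n-b_0)$. Since $z_s\ge2$ for $s<T$, letting $t\to\infty$ gives $\mathbb E[T]\le2b_0(n-b_0)$. In particular, there are no other absorbing components, and $\mathbb E[T]$ is the stabilization time.

For the lower bound, make $\lfloor n/4\rfloor$ consecutive nodes blue and the rest white, so that $z_0\le4$. On a cycle, $\varphi$ is twice the number of untied nodes. By Lemma 2.3, $z_s\le4$ for all $s$, so the right side of (1) is at most $\mathbb E[T]$. The left side tends to $\mathbb E[(b_T-b_0)^2]$. This is at least $\lfloor n/4\rfloor^2$, because $b_T\in\{0,n/2,n\}$. ∎

### 2.3 Periodicity in General Graphs

The proof of the bound $\Omega(2^n)$ in [8, Appendix A.4] steers a path between two cliques into a prescribed pattern. Its step (iii) requires the node $v_0$ to stay blue while both of its neighbors are white, which RMM does not allow. The next theorem shows that no other connected graph achieves that bound either.

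**Theorem 2.5.** *Let $n\ge7$. On some connected $n$-node graph, RMM has an absorbing component of size $2^{n-2\lceil\sqrt n\rceil}$. On every connected $n$-node graph, every absorbing component has size at most $2^{n+1-\sqrt n/5}$.*

*Proof of the first statement.* Take a blue clique and a white clique, each with $s=\lceil\sqrt n\rceil$ nodes. The number of remaining nodes satisfies $1\le n-2s\le s(s-2)$. Join each of them to one node of each clique, using every clique node at most $s-2$ times.

A clique node has $s-1$ neighbors in its own clique, so it never changes color. All other nodes are therefore tied in every round, and their $2^{n-2s}$ colorings form an absorbing component. ∎

The second statement is proved in Appendix A.

Exponential time and exponential periodicity can also occur together. Join the node $v$ of Theorem 2.1 by an edge to a node of the white clique above. Both endpoints have a strict white majority in every round, so the new edge affects neither process.

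## 3 Random Initial Coloring

Consider MM on $C_n$. Call a node *anchored* if some neighbor shares its color. Let $r(v)$ be the distance from $v$ to the nearest anchored node in the initial coloring, with $r(v)=\infty$ if there is none.

An anchored node keeps its color and stays anchored, while every other node switches color. An unanchored node therefore becomes anchored in the next round exactly when it has an anchored neighbor. Hence $v$ switches color in each of the first $r(v)$ rounds and never again.

**Theorem 3.1.** *Let $0\le p\le1$ and $f(p)=(2p^2-p^3)/(1-p+p^2)$. With probability $1-o(1)$ as $n\to\infty$, MM on $C_n$ with a $p$-random coloring reaches a stable coloring within $\log_2 n$ rounds, and its number of blue nodes is within $\sqrt n\log n$ of $f(p)n$.*

For $p\ge1/2$ we have $f(p)\ge1/4$, so this implies the $(1\pm\epsilon)$ estimate of [8, Theorem 4.1].

*Proof.* Put $\rho=p(1-p)\le1/4$ and $L=\lceil\log_2n\rceil$, and assume $n\ge2L+1$. For $j\le L$, we have $r(v)\ge j$ exactly when the $2j+1$ nodes centered at $v$ alternate in color. This has probability $p\rho^j+(1-p)\rho^j=\rho^j$. So with probability at least $1-n\rho^L\ge1-1/n$, every node has $r(v)<L$, and the process is stable after $L-1$ rounds.

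Now let $j<L$. The node $v$ has $r(v)=j$ and ends blue exactly when two independent events occur:

- the $2j+1$ nodes centered at $v$ alternate and have blue ends;
- at least one of the two nodes at distance $j+1$ from $v$ is blue.

The probability of this is $p\rho^j(2p-p^2)$. Let $Y$ count the nodes that have $r(v)<L$ and end blue. Then
$$\mathbb E[Y]=n(2p^2-p^3)\sum_{j<L}\rho^j=f(p)\,n\,(1-\rho^L),$$
which is within $1/n$ of $f(p)n$.

Whether $v$ is counted depends only on the initial colors within distance $L$ of $v$. Nodes more than $2L$ apart thus contribute independently, and $\operatorname{Var}(Y)\le n(4L+1)$. By Chebyshev's inequality, $|Y-f(p)n|\le\sqrt n\log n$ with probability $1-O(1/\log n)$. When all $r(v)<L$, the final number of blue nodes equals $Y$. ∎

## 4 Conclusion

Exponential stabilization time in RMM can be read off from two rounds: a single blue node keeps reappearing until $k$ coins all show white. Short arguments also recover two of the main results on cycles, and the maximum periodicity on connected graphs is $2^{n-\Theta(\sqrt n)}$.

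We leave two quantitative questions open. What is the best exponent for the stabilization time, on general graphs and on trees? What is the correct constant in front of $\sqrt n$ in Theorem 2.5?

## References

[1] N. Fatès, I. Marcovici, and S. Taati. Self-stabilisation of cellular automata on tilings. *Fundamenta Informaticae* 185 (2022), 27–82.

[2] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30 (1980), 187–189.

[3] Y. Hassin and D. Peleg. Distributed probabilistic polling and applications to proportionate agreement. *Information and Computation* 171 (2001), 248–268.

[4] E. Mossel, J. Neeman, and O. Tamuz. Majority dynamics and aggregation of information in social networks. *Autonomous Agents and Multi-Agent Systems* 28 (2014), 408–429.

[5] S. Poljak and D. Turzík. On pre-periods of discrete influence systems. *Discrete Applied Mathematics* 13 (1986), 33–39.

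[6] V. Spirin, P. L. Krapivsky, and S. Redner. Freezing in Ising ferromagnets. arXiv:cond-mat/0105037, 2001.

[7] Z. Yang and S. Zhong. Extinction times for synchronous majority dynamics on the square lattice. arXiv:2611.35757, 2026.

[8] A. N. Zehmakan. Random majority opinion diffusion: stabilization time, absorbing states, and influential nodes. In *Proc. AAMAS 2023*. arXiv:2302.06760.

[9] A. N. Zehmakan. Majority opinion diffusion: when tie-breaking rule matters. *Autonomous Agents and Multi-Agent Systems* 38 (2024).

## A Appendix: Proof of the Upper Bound in Theorem 2.5

Let $K$ be an absorbing component. By Lemma 2.3, $\varphi$ has a constant value $\varphi^*$ on $K$, and every transition in $K$ can be reversed. Fix a coloring in $K$, and let $X$ be the set of colorings reachable from it in an even number of rounds. Then $K$ is the union of $X$ and the analogous set for one successor of the fixed coloring. Since $(3/4)^{1/2}<2^{-1/5}$, it suffices to show that
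$$|X|\le2^n(3/4)^{\sqrt n/2}. \tag{2}$$

We order colorings coordinatewise, and write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. Let $P=\{(x,y):x\in X,\ x\to y\}$.

**Claim 1.** *$X$ has a least element $x^-$ and a greatest element $x^+$, and $\varphi(z)\le\varphi^*$ whenever $x^-\le z\le x^+$.*

Let $F$ perform two rounds with all ties resolved to blue. The map $F$ is monotone and sends $X$ into $X$. Moreover, $F^j(x)$ is at least as large as every coloring reachable from $x$ in exactly $2j$ rounds.

Any two members of $X$ are joined by a walk of even length, which can be lengthened by stepping back and forth. So for some $j$, every member of $X$ is reachable from every member in exactly $2j$ rounds. For each $x\in X$, the coloring $F^j(x)$ is then the greatest element $x^+$ of $X$. Resolving ties to white gives $x^-$ in the same way.

If $x^-\le z\le x^+$, monotonicity gives $F^j(z)=x^+$. Hence $\varphi(z)\le\varphi^*$ by Lemma 2.3.

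**Claim 2.** *Every neighbor $u$ of a node $v$ is* low *for $v$, meaning $x_u\le y_v$ for all $(x,y)\in P$, or* high *for $v$, meaning $x_u\ge y_v$ for all $(x,y)\in P$.*

Take $(x,y),(x',y')\in P$. For each ordered pair $(u,v)$ of adjacent nodes,
$$(x\vee x')_u\,(y\vee y')_v+(x\wedge x')_u\,(y\wedge y')_v\ \ge\ x_uy_v+x'_uy'_v ,$$
and the inequality is strict if $x_u>y_v$ and $x'_u<y'_v$. Sum over all such pairs. The right sides add up to $2\varphi^*$. The left sides add up to at most $\varphi(x\vee x')+\varphi(x\wedge x')$, which is at most $2\varphi^*$ by Claim 1. So the inequality is never strict, and the claim follows.

Call two distinct nodes *comparable* if they can be named $u,w$ so that $x_u\le x_w$ for all $x\in X$. Choose a maximal family of disjoint comparable pairs, and let $S$ be its union. Each pair takes at most three of its four color patterns on $X$, so
$$|X|\le2^n(3/4)^{|S|/2}.$$

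To obtain (2), it remains to show that $|S|\ge\sqrt n$. This is clear if $|S|\ge n-1$, so assume that at least two nodes lie outside $S$. By maximality, no two of them are comparable. A node whose color is constant on $X$ is comparable with every other node. Hence each node outside $S$ takes both colors on $X$.

**Claim 3.** *Every node has at least half of its neighbors in $S$.*

Suppose that $R=N(v)\setminus S$ has more than $d(v)/2$ nodes. A low neighbor of $v$ is comparable with any other neighbor that is high. By Claim 2, the nodes of $R$ are therefore all low or all high for $v$. By color symmetry, assume that they are all low.

Each node of $R$ is white somewhere in $X$, so all of $R$ is white in $x^-$. Now suppose that $R$ is white in some $x\in X$, and that $x\to y\to z$. Then $y_v=-1$, because $R$ is a strict majority of $N(v)$. Reversing the last transition gives $(z,y)\in P$, so $z_u\le y_v=-1$ for all $u\in R$. Starting from $x^-$ and repeating this step, we find that $R$ is white throughout $X$. This contradicts the fact that its nodes take both colors, and proves the claim.

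Since $G$ is connected, every node has a neighbor, and by Claim 3 it has one in $S$. A node of $S$ has at most $|S|-1$ neighbors in $S$. By Claim 3 again, it has at most $|S|-1$ neighbors outside $S$. Therefore
$$n\le|S|+|S|(|S|-1)=|S|^2,$$
which proves (2). ∎
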